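\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\NC}{\ensuremath{\mathcal{NC}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\intra}{\mathit{intra}}
\newcommand{\inter}{\mathit{inter}}
\newcommand{\Lreg}{\mathcal{L}_{\mathrm{reg}}}
\newcommand{\mreg}{m_{\mathrm{reg}}}
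\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\softmax}{softmax}

\title{Sharp Bounds on Neural Collapse at Near-Optimal Loss\\ under Batch Normalization and Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Collapse (\NC) describes classifiers whose last-layer features gather at the vertices of a regular simplex. For $C$ classes, last-layer batch normalization (BN) and weight decay (WD) $\lambda$, Pan and Cao bounded the deviation from \NC{} at loss gap $\epsilon$ by $(C/\lambda)^{O(C)}\epsilon^{1/2}$ within classes and $(C/\lambda)^{O(C)}\epsilon^{1/6}$ between classes. We remove the exponential factor, raise the exponents to $1$ and $1/2$, make the inter-class bound two-sided, and allow biases. Explicit configurations show that the new bounds are optimal up to constant factors, jointly in $\epsilon$, $\lambda$ and $C$, both for a fixed proportion of the classes and for the worst class and the closest pair. As a consequence, with many classes there are three different loss thresholds: one for collapse of most classes, one for collapse of every class, and one for separation of every pair.
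\end{abstract}

\section{Introduction}

The last layer of a well-trained classifier often has a simple geometry, which Papyan, Han and Donoho \cite{phd} named Neural Collapse (\NC). It has four parts. \textbf{NC1} \textit{(Variability Collapse)}: features with the same label coincide. \textbf{NC2} \textit{(Simplex ETF)}: the centered class means are the vertices of a regular simplex. \textbf{NC3} \textit{(Self-Duality)}: each classifier row points toward its class mean. \textbf{NC4} \textit{(Nearest Class Center)}: the network predicts the class with the closest mean.

Exact minimizers of several last-layer models have this geometry. Training stops short of an exact minimizer, so one also needs to know what a small loss gap implies. Pan and Cao \cite{pc} studied this problem for networks with batch normalization (\textbf{BN}, \cite{bn}) and weight decay (\textbf{WD}). Their theorem becomes informative only when the gap is exponentially small in the number of classes. This leaves two questions:
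\begin{enumerate}
\item How far from \NC{} can a classifier with a given loss gap be?
\item How does the answer depend on the WD value and the number of classes, and does it change if no class may be an exception?
\end{enumerate}

\subsection{Main Results}

We answer both questions up to constant factors, for cross-entropy (CE) loss on balanced data. As in \cite{pc}, $\intra_c$ is the average cosine similarity of two features of class $c$, and $\inter_{c,c'}$ is that of features from classes $c$ and $c'$. Under exact \NC{} they equal $1$ and $-\frac1{C-1}$.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]
Let $\lambda\le 1/(2\sqrt C)$ and $\ell=\log(\sqrt C/\lambda)$. If the regularized loss of the batch-normalized layer-peeled model is within $\epsilon$ of its minimum, then most classes and most pairs of classes satisfy:
\begin{enumerate}
\item (NC1)
\[
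\intra_c\ge 1-O\left(\frac{\epsilon}{\lambda\sqrt C\,\ell}\right),
\]
\item (NC2)
\[
\left|\inter_{c,c'}+\frac1{C-1}\right|\le O\left(\sqrt{\frac{\epsilon}{\lambda\sqrt C\,\ell\,\min\{\ell,C\}}}+\frac{\epsilon}{\lambda\sqrt C\,\ell}\right).
\]
\end{enumerate}
The implied constants depend only on the permitted fraction of exceptions. For all $\epsilon$, $\lambda$ and $C$, each error term, capped at $1$, is attained up to a constant factor.
\end{theorem}

The formal statements cover the whole range $0<\lambda<1/\sqrt C$. The contributions are the following.
\begin{itemize}
\item \textbf{Optimal \NC{} Proximity Bounds.} The bounds above replace $(C/\lambda)^{O(C)}\epsilon^{1/2}$ and $(C/\lambda)^{O(C)}\epsilon^{1/6}$. The minimum loss has order $\lambda\sqrt C\,\ell$, so a small \emph{relative} gap forces approximate \NC{} for most classes, however many classes there are.
\item \textbf{The Worst Class and the Closest Pair.} We prove bounds without exceptional classes. The largest inter-class similarity follows a different law, containing a logarithm of the gap, and we compute its exact worst-case limit as $C\to\infty$.
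\item \textbf{Matching Constructions.} We show that these rates, and the smallness condition on $\epsilon$, cannot be improved by more than constant factors.
\end{itemize}

\subsection{Related Work}

\textbf{Neural Collapse.} The unconstrained features, or layer-peeled, model comes from \cite{mixon,fang}. Its CE minimizers are identified in \cite{fang,lu,zhu}. The closest work to ours is Pan and Cao \cite{pc}, whose model and measures we use. Their appendix also contains an intermediate NC1 estimate of the same order as ours, which does not appear in their theorems. Its derivation uses the inequality $\sum_{i\le n}a_i/b_i\ge n\sum_i a_i/\sum_i b_i$, which fails for $a=(0,2)$, $b=(1,2)$. Our proof of that rate is independent. Most of the new work concerns NC2 and the lower bounds.

Wang et al.\ \cite{wang} bound the distance to the minimizers of the unconstrained features model by the gradient norm. Such error bounds lead to local quadratic growth, so the exponents $1$ and $1/2$ are to be expected for a fixed problem as $\epsilon\to0$. We know of no earlier determination of the optimal dependence on $C$ and $\lambda$, or of the range of $\epsilon$ in which it holds. S\'uken\'ik, Lampert and Mondelli \cite{slm} show by compactness that near-minimizers approach the minimizers, and deduce approximate \NC{} for deep residual networks and transformers. Quantitative results for the square loss in other models appear in \cite{tirer,jacot}. Appendix~\ref{app:table} compares our bounds with those of \cite{pc}.

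\textbf{Weight Decay and Batch Normalization.} The observation that WD on the BN scale penalizes the mean squared feature norm is taken from \cite{pc}. Penalizing both features and weights amounts to penalizing the nuclear norm of the logits, as used in \cite{zhu,thramp,hong}. Our Lemma~\ref{lem:identity} is the optimality certificate of that convex problem with its remainder kept exactly. It involves smoothed labels, whose relation to \NC{} is studied in \cite{guo}. The interaction of WD with the optimizer is studied in \cite{zhao}; our results do not depend on the optimizer.

\section{Theoretical Results}

\subsection{Problem Setup and Notations}

\paragraph{Classifier with CE Loss.} There are $C\ge3$ classes with $N\ge1$ samples each. The last-layer features are $\h_{c,i}\in\R^d$. The classifier has weight matrix $W\in\R^{C\times d}$, with rows $\w_c$, and bias $\bb\in\R^C$. Writing $\Avg$ for a uniform average, the loss is
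\[
\mathcal L=\Avg_{c,i}\mathcal L_{\mathrm{CE}}(W\h_{c,i}+\bb,c),\qquad
\mathcal L_{\mathrm{CE}}(\z,c)=\log\sum_j e^{z_j}-z_c .
\]
Let $\h_G=\Avg_{c,i}\h_{c,i}$. The substitution $\h_{c,i}\mapsto\h_{c,i}-\h_G$, $\bb\mapsto\bb+W\h_G$ preserves the logits, and \NC{} is measured on centered features. We therefore assume $\h_G=0$ throughout.

\paragraph{Batch Normalization and Weight Decay.} The training set is partitioned into batches. Within each batch, BN standardizes every coordinate, multiplies it by the corresponding entry of $\bg\in\R^d$, and possibly adds a learned shift. Hence the centered features satisfy
\begin{equation}\label{eq:bn}
\Avg_{c,i}\|\h_{c,i}\|^2\le\|\bg\|^2,
\end{equation}
with equality if no stabilizing constant is added to the variance. Our upper bounds use nothing else about the network. The layer-peeled objective is
\[
\Lreg=\mathcal L+\frac\lambda2\left(\|\bg\|^2+\|W\|_F^2\right).
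\]
Conversely, every centered family of features is an output of full-batch BN with equality in \eqref{eq:bn}. Take the family itself as input, shifted to be nonnegative if desired, and let $\gamma_k$ be the standard deviation of coordinate $k$. If a coordinate vanishes identically, use $\gamma_k=0$ and any nonconstant input there.

\paragraph{Parameters.} For $\mu\in(0,1)$ put
\begin{equation}\label{eq:params}
q=\frac\mu C,\qquad p=1-\mu+q,\qquad t=\log\frac pq,\qquad
\tau=\frac{C-1}{C}\,t,\qquad \Lambda=\mu(1-\mu)t .
\end{equation}
Let $\y_c$ be the one-hot label and $\bp_c=(1-\mu)\y_c+q\one=\softmax(t\y_c)$ its smoothed version. The entropy of $\bp_c$ is $H_\mu=-\log p+\mu\tau$.

Under WD we take $\mu=\lambda\sqrt C$ and $\mreg=H_\mu$. We will see that $\Lreg\ge\mreg$, with equality attainable when $d\ge C-1$. A configuration is \emph{$\epsilon$-optimal} if $\Lreg\le\mreg+\epsilon$. For $\mu\le1/2$ we have $t\asymp\log(\sqrt C/\lambda)$ and $\Lambda\asymp\mu t\asymp\mreg$, where $\asymp$ means equality up to absolute constant factors.

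\subsection{Cosine Similarity Measure of Neural Collapse}

Write $\hat\bv=\bv/\|\bv\|$, with $\hat{\mathbf 0}=\mathbf 0$, and $\cos_\angle(\bu,\bv)=\langle\hat\bu,\hat\bv\rangle$. With $\n_c=\Avg_i\hat\h_{c,i}$, the measures of NC1 and NC2 are
\[
\intra_c=\Avg_{i,i'}\cos_\angle(\h_{c,i},\h_{c,i'})=\|\n_c\|^2,\qquad
\inter_{c,c'}=\Avg_{i,i'}\cos_\angle(\h_{c,i},\h_{c',i'})=\langle\n_c,\n_{c'}\rangle .
\]
NC3 is measured by $\cos_\angle(\dot\w_c,\tilde\h_c)$, where $\dot\w_c=\w_c-\Avg_j\w_j$ and $\tilde\h_c=\Avg_i\h_{c,i}$. A pair of classes always means two distinct classes.

\subsection{Main Results}

We begin with classifiers of bounded norm. The following theorem removes the factor $e^{O(C\alpha\beta)}$ from \cite[Theorem 2.1]{pc}.

\begin{theorem}[\NC{} proximity with bounded norms]\label{thm:norm}
Let $\alpha,\beta>0$, $t=\frac{C}{C-1}\alpha\beta$ and $\mu=C/(e^t+C-1)$, in agreement with \eqref{eq:params}. Assume that
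\begin{enumerate}
\item $\Avg_{c,i}\|\h_{c,i}\|^2\le\alpha^2$ and $\|W\|_F\le\sqrt C\beta$;
\item $\mathcal L\le\log(1+(C-1)e^{-t})+\epsilon$.
\end{enumerate}
Let $\delta\in(0,1)$, suppose $0<\epsilon\le10^{-4}\delta\Lambda$, and put $x=\epsilon/(\mu\delta)$. Then at least a $1-\delta$ fraction of the classes satisfy
\begin{equation}\label{eq:nc13}
\intra_c\ge1-\frac{135\,x}{t},\qquad
\cos_\angle(\dot\w_c,\tilde\h_c)\ge1-\frac{54\,x}{t},
\end{equation}
and at least a $1-\delta$ fraction of the pairs satisfy
\begin{equation}\label{eq:nc2}
\left|\inter_{c,c'}+\frac1{C-1}\right|\le
\frac{252\sqrt x}{t}+63\sqrt{\frac{x}{Ct}}+\frac{675\,x}{t}.
\end{equation}
\end{theorem}

The exponential factor in \cite{pc} comes from a strong convexity constant taken over all feasible logits. We use an identity instead.

\begin{lemma}[Exact decomposition of the loss gap]\label{lem:identity}
Let $U=[\bu_1,\dots,\bu_C]\in\R^{d\times C}$ satisfy $\sum_c\bu_c=0$. Let $\bv_{c,i}\in\R^d$, $\z_{c,i}=U^\top\bv_{c,i}+\bb$, and
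\[
F=\Avg_{c,i}\mathcal L_{\mathrm{CE}}(\z_{c,i},c)+\frac\mu2\left(\Avg_c\|\bu_c\|^2+\Avg_{c,i}\|\bv_{c,i}\|^2\right).
\]
Then
\[
F-H_\mu=\Avg_{c,i}\KL\bigl(\bp_c\,\|\,\softmax(\z_{c,i})\bigr)+\frac\mu2\Avg_{c,i}\|\bv_{c,i}-\bu_c\|^2 .
\]
\end{lemma}

The first term controls inner products between weights and features, while NC2 concerns inner products between features. Passing from one to the other by Cauchy--Schwarz would lose a factor $\sqrt C$ in the middle term of \eqref{eq:nc2}. The loss is avoidable because one error vector cannot correlate with many nearly orthogonal class means. Near-orthogonality is itself what we want to prove, and Lemma~\ref{lem:gram} resolves this by bounding the error of the Gram matrix in terms of its own square root.

The same argument gives our main theorem, which strengthens \cite[Theorem 2.2]{pc}.

\begin{theorem}[\NC{} proximity under BN and WD]\label{thm:main}
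Let $0<\lambda<1/\sqrt C$, $\mu=\lambda\sqrt C$ and $\delta\in(0,1)$. Every $\epsilon$-optimal configuration with $0<\epsilon\le10^{-4}\delta\Lambda$ satisfies \eqref{eq:nc13} for at least a $1-\delta$ fraction of the classes, and \eqref{eq:nc2} for at least a $1-\delta$ fraction of the pairs, where
\[
x=\frac{\epsilon}{\delta\lambda\sqrt C},\qquad t=\log\left(\frac{\sqrt C}{\lambda}-C+1\right).
\]
\end{theorem}

Taking $\delta=C^{-2}$ leaves no exceptional pair, but a better bound holds for the largest inter-class similarity.

\begin{theorem}[Every class and every pair]\label{thm:worst}
Consider an $\epsilon$-optimal configuration with $\mu=\lambda\sqrt C\in(0,1)$, or a classifier satisfying assumptions 1 and 2 of Theorem~\ref{thm:norm}. Put $y=C\epsilon/\mu$ and $\eta=C\epsilon/\Lambda$, and suppose $0<\eta\le1/1250$. Then every class satisfies
\[
\intra_c\ge1-\frac{23\,y}{t},\qquad \cos_\angle(\dot\w_c,\tilde\h_c)\ge1-\frac{9\,y}{t},
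\]
and
\begin{align*}
\max_{c\ne c'}\inter_{c,c'}+\frac1{C-1}
&\le(1+16\sqrt\eta)\,\frac{2\log(1+\sqrt{Cy})}{\tau}+\frac{20\sqrt y}{t}+11\sqrt{\frac yt}\\
&=O\left(\frac{\log(1+\sqrt{Cy})}{t}+\sqrt{\frac yt}\right),
\end{align*}
with an absolute implied constant.
\end{theorem}

\subsection{Conclusion}

Under BN and WD, the NC1 and NC3 errors are linear in the loss gap, and the NC2 error is of square-root order for small gaps. The coefficient for NC1 and NC3 is proportional to $1/(\mu t)$. As a function of $\mu$, the product $\mu t$ tends to zero at both ends of $(0,1)$, and its derivative $t-1/p$ is decreasing. Thus increasing WD improves this coefficient until $pt=1$ and worsens it afterwards.

\section{Tightness Results}

The configurations in this section have no biases, so they also belong to the model of \cite{pc}.

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
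There is an absolute constant $c_0>0$ with the following property. Let $d\ge C\ge3$, $N\ge2$, $\mu=\lambda\sqrt C\in(0,1)$, $\epsilon>0$, $0<\delta\le1/6$ and $x=\epsilon/(\mu\delta)$.
\begin{enumerate}
\item If $\delta\ge1/(2C)$, some $\epsilon$-optimal configuration has $1-\intra_c\ge c_0\min\{1,x/t\}$ for more than a $\delta$ fraction of the classes. The same statement holds for $1-\cos_\angle(\dot\w_c,\tilde\h_c)$.
\item If $\delta\ge C^{-2}$, some $\epsilon$-optimal configuration has
\[
\inter_{c,c'}+\frac1{C-1}\ge c_0\min\left\{1,\ \frac{\log(1+\sqrt x)}{t}+\sqrt{\frac{x}{Ct}}+\frac{\sqrt\delta\,x}{t}\right\}
\]
for more than a $\delta$ fraction of the pairs.
\item If $\delta\ge1/(2C)$ and $\epsilon\ge16\delta\Lambda$, some $\epsilon$-optimal configuration has $\intra_c\le5/6$ for more than a $\delta$ fraction of the classes.
\end{enumerate}
\end{theorem}

Part 1 matches \eqref{eq:nc13} in all four parameters $\epsilon,\delta,\lambda,C$. Part 2 matches \eqref{eq:nc2} in all four parameters when $x\le\max\{1,t/C\}$, and for every $x$ when $\delta$ is a constant. The first range contains every case in which the inter-class bound of \cite{pc} is nontrivial, since that requires $\epsilon/\delta\le(Ce/\lambda)^{-2\kappa C}$, with $\kappa\ge1$ in their proof.

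With $\delta=1/(2C)$ and $\delta=C^{-2}$ respectively, parts 1 and 2 match Theorem~\ref{thm:worst} throughout its range, after capping the errors at a constant. Part 3 shows that the smallness conditions on $\epsilon$ in Theorems~\ref{thm:main} and~\ref{thm:worst} have the right order.

\subsection{Relationship with the Number of Classes}

\begin{corollary}[Three thresholds]\label{cor}
Fix $\mu_0\in(0,1)$, $a\ge0$ and $\nu\in\R$. Let $C\to\infty$ with $d\ge C$, $N\ge2$, $\mu=\lambda\sqrt C=\mu_0C^{-a}$ and $\epsilon=\mu C^{-\nu}$.
\begin{enumerate}
\item $\epsilon$-optimality forces the NC1--NC3 errors to tend to zero, outside a vanishing fraction of the classes and pairs, if and only if $\nu\ge0$.
\item It forces $\min_c\intra_c\to1$ if and only if $\nu\ge1$.
\item It forces $\max_{c\ne c'}\inter_{c,c'}\to0$ if and only if $\nu\ge2$. More precisely,
\[
\lim_{C\to\infty}\ \sup_{\epsilon\text{-optimal}}\ \max_{c\ne c'}\inter_{c,c'}=
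\begin{cases}
1,&\nu<1,\\
(2-\nu)/(1+a),&1\le\nu\le2,\\
0,&\nu>2.
\end{cases}
\]
\end{enumerate}
\end{corollary}

For $1\le\nu<2$, every class must collapse and align with its classifier row, yet two classes can remain at an acute angle.

\section{Limitations and Future Work}

\begin{itemize}
\item For intermediate quantiles of the inter-class similarity, with $C^{-2}\ll\delta\ll1$ and $x\gg\max\{1,t/C\}$, our bounds need not match. They differ by a factor $O(x)$. In the range of Theorem~\ref{thm:main} we have $x\le t$, so this factor is at most logarithmic in $\sqrt C/\lambda$.
\item The lower bounds concern what the loss value alone implies. A particular optimizer or architecture may produce stronger collapse.
\item We assume balanced classes. The upper bounds hold in every dimension, but for $d<C-1$ the value $\mreg$ is not attained, so $\epsilon$ then includes the cost of the narrow layer.
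\end{itemize}

\appendix

\section{Comparison with the Earlier Near-Optimal Bounds}\label{app:table}

The table gives orders of the errors for a fixed exceptional fraction and $\mu=\lambda\sqrt C\le1/2$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Pan and Cao \cite[Theorem 2.2]{pc} & This work\\
\midrule
NC1 and NC3 & $(C/\lambda)^{O(C)}\epsilon^{1/2}$ & $\epsilon/(\mu t)$\\
NC2 & $(C/\lambda)^{O(C)}\epsilon^{1/6}$ & $\sqrt{\epsilon/(\mu t\min\{t,C\})}+\epsilon/(\mu t)$\\
Form of the NC2 bound & one-sided & two-sided\\
Biases & excluded & allowed\\
Lower bounds & none & matching\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

Throughout,
\[
P=I-\tfrac1C\one\one^\top,\qquad \psi(z)=e^z-1-z,\qquad g(s)=s+\sqrt{2s}.
\]
We write $p_{jc}$ for the $j$th entry of $\bp_c$. Note that $\frac23t\le\tau\le t$.

\subsection{Proof of Lemma~\ref{lem:identity}}

\begin{proof}
For $\z\in\R^C$ with mean $\bar z$ we have $\langle\bp_c,\z\rangle=z_c-\mu(z_c-\bar z)$. Therefore
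\[
\KL(\bp_c\,\|\softmax(\z))=\log\sum_je^{z_j}-\langle\bp_c,\z\rangle-H_\mu
=\mathcal L_{\mathrm{CE}}(\z,c)+\mu(z_c-\bar z)-H_\mu .
\]
For $\z=\z_{c,i}$, the condition $\sum_j\bu_j=0$ gives $z_c-\bar z=\langle\bu_c,\bv_{c,i}\rangle+b_c-\Avg_jb_j$. Average over $c$ and $i$, so that the bias cancels. Adding $\frac\mu2\Avg_{c,i}\|\bv_{c,i}-\bu_c\|^2$ to both sides and expanding the square on the right gives the identity.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:norm} and~\ref{thm:main}}

We start with three lemmas. To control quantiles we use the mean of the largest $\theta$ fraction of the absolute entries of an array, known as the conditional value-at-risk \cite{cvar}. For an array $a$ with $n$ entries and $\theta\in(0,1]$, set
\[
T_\theta(a)=\max\left\{\frac1{\theta n}\sum_i\omega_i|a_i|:\ 0\le\omega_i\le1,\ \sum_i\omega_i\le\theta n\right\}.
\]
This is a norm. A $C\times C$ matrix counts as an array with $n=C^2$.

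\begin{lemma}\label{lem:tail}
\begin{enumerate}
\item Fewer than $\theta n$ entries satisfy $|a_i|>T_\theta(a)$.
\item If $\Avg_i\psi(a_i)\le s$, then $T_\theta(a)\le g(s/\theta)$.
\item If $\psi(z)\le s$, then $|z|\le g(s)$ and $z\le2\log(1+\sqrt s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If part 1 failed, equal weights of total mass $\theta n$ on the offending entries would give a value larger than $T_\theta(a)$.

For part 2, let $\phi(u)=\psi(-u)$ for $u\ge0$. It is convex, $\phi(0)=0$, and $\phi(|z|)\le\psi(z)$. The inequality $\tanh(u/2)\le u/2$ gives $e^{-u}\ge\frac{2-u}{2+u}$, that is, $\phi(u)\ge\frac{u^2}{2+u}$. Solving the quadratic, $\phi(u)\le s$ implies $u\le g(s)$. The maximizing weights $\omega_i/(\theta n)$ have total mass at most $1$, so Jensen's inequality gives
\[
\phi(T_\theta(a))\le\frac1{\theta n}\sum_i\omega_i\,\phi(|a_i|)\le\frac s\theta .
\]
This proves part 2 and the first claim of part 3. For the last claim we may assume $z\ge0$. Then $z^2/2\le\psi(z)\le s$, so $e^z=1+z+\psi(z)\le(1+\sqrt s)^2$.
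\end{proof}

The next lemma transfers information from the logits to the Gram matrix of the class means. Its first step is the duality argument behind Bombieri's form of Bessel's inequality \cite{bombieri}. The further point is that this step produces weights that are again admissible for $T_\theta$.

\begin{lemma}\label{lem:gram}
Let $M,E\in\R^{d\times C}$ with $\|E\|_F^2\le2Cr$, and let $B=M^\top M-tP$. Then
\[
T_\theta(E^\top M)^2\le\frac{2r}{\theta}\left(\frac tC+T_\theta(B)\right).
\]
\end{lemma}

\begin{proof}
Let $\e_j$ be the columns of $E$. Absorbing signs into the maximizing weights, we find vectors $\omega_j=(\omega_{jc})_c\in[-1,1]^C$ with $\sum_{j,c}|\omega_{jc}|\le\theta C^2$ and
\begin{equation}\label{eq:dual}
\theta C^2\,T_\theta(E^\top M)=\sum_j\langle\e_j,M\omega_j\rangle\le\sqrt{2Cr}\,\Bigl(\sum_j\|M\omega_j\|^2\Bigr)^{1/2}.
\end{equation}
Define $\omega'_{cc'}=\frac1C\sum_j|\omega_{jc}\omega_{jc'}|\in[0,1]$. These weights are admissible, because
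\[
\sum_{c,c'}\omega'_{cc'}=\frac1C\sum_j\Bigl(\sum_c|\omega_{jc}|\Bigr)^2\le\sum_{j,c}|\omega_{jc}|\le\theta C^2 .
\]
Since $M^\top M=tP+B$, it follows that
\[
\sum_j\|M\omega_j\|^2\le t\sum_j\|\omega_j\|^2+C\sum_{c,c'}\omega'_{cc'}|B_{cc'}|\le t\theta C^2+\theta C^3\,T_\theta(B).
\]
Substitute this in \eqref{eq:dual} and square.
\end{proof}

The third lemma says that averaging and normalizing commute up to second order.

\begin{lemma}\label{lem:unit}
If $\bv_1,\dots,\bv_N$ have mean $\m\ne0$ and $\sigma^2=\Avg_i\|\bv_i-\m\|^2$, then
\[
\|\Avg_i\hat\bv_i-\hat\m\|\le\frac{5\sigma^2}{2\|\m\|^2}.
\]
Moreover, $\|\hat\bv-\hat\m\|\le2\|\bv-\m\|/\|\m\|$ for every vector $\bv$.
\end{lemma}

\begin{proof}
Rescale so that $\|\m\|=1$. The identity $\hat\bv-\bv=(1-\|\bv\|)\hat\bv$ and the bound $|1-\|\bv\||\le\|\bv-\m\|$ give the second claim. Averaging the identity gives
\[
\Avg_i\hat\bv_i-\m=(1-\Avg_i\|\bv_i\|)\,\m+\Avg_i\bigl[(1-\|\bv_i\|)(\hat\bv_i-\m)\bigr].
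\]
The first term has norm at most $\sigma^2/2$, since $1\le\Avg_i\|\bv_i\|\le\sqrt{1+\sigma^2}$. The second has norm at most $2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:norm} and~\ref{thm:main}]
\emph{Step 1: a common normalization.} For $s>0$ put $\bu_c=s\dot\w_c$ and $\bv_{c,i}=\h_{c,i}/s$. Centering the weights shifts all logits of a sample equally. Hence the CE term of $F$ equals $\mathcal L$, and the cosine measures are unchanged.

For Theorem~\ref{thm:norm} take $s=\sqrt{\alpha/\beta}$. Both mean squared norms in $F$ are then at most $\alpha\beta=\tau$. Since $\log(1+(C-1)e^{-t})=-\log p$, we get $F\le H_\mu+\epsilon$.

For Theorem~\ref{thm:main} take $s=C^{1/4}$. By \eqref{eq:bn},
\[
F=\mathcal L+\frac\lambda2\Bigl(\sum_c\|\dot\w_c\|^2+\Avg_{c,i}\|\h_{c,i}\|^2\Bigr)\le\Lreg\le H_\mu+\epsilon .
\]
Lemma~\ref{lem:identity} also shows that $\Lreg\ge F\ge H_\mu$ always. If $d\ge C-1$, equality is attained with $\bb=0$ and $\bv_{c,i}=\bu_c$, where $U^\top U=tP$. This justifies the definition of $\mreg$.

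From now on we use only $F\le H_\mu+\epsilon$ and the fact that both $\bu_c$ and $\bv_{c,i}$ have mean zero.

\medskip\noindent\emph{Step 2: consequences of the identity.} Put
\[
r=\epsilon/\mu,\qquad \m_c=\Avg_i\bv_{c,i},\qquad \e_c=\m_c-\bu_c,\qquad \sigma_c^2=\Avg_i\|\bv_{c,i}-\m_c\|^2 .
\]
Let $M$ and $E$ have columns $\m_c$ and $\e_c$. The quadratic term in Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:quad}
\Avg_c\left(\sigma_c^2+\|\e_c\|^2\right)\le2r .
\end{equation}
Let $\pi_{jc}$ be the $j$th entry of $\pi_c=\softmax(U^\top\m_c+\bb)$, and put $X_{jc}=\log(\pi_{jc}/p_{jc})$. Then $\sum_jp_{jc}\psi(X_{jc})=\KL(\bp_c\|\pi_c)$. This divergence is convex in the logits, so Lemma~\ref{lem:identity} and Jensen's inequality give $\Avg_c\KL(\bp_c\|\pi_c)\le\epsilon$. Since $\psi\ge0$, $p_{jc}\ge\mu/C$ and $p_{cc}=p$,
\begin{equation}\label{eq:X}
\Avg_{j,c}\psi(X_{jc})\le r,\qquad \Avg_c\psi(X_{cc})\le\epsilon/p .
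\end{equation}

The matrix $X$ differs from $U^\top M-tI$ by a matrix with constant rows and a matrix with constant columns. Since $UP=U$ and $MP=M$, the matrix $\Delta=U^\top M-tP$ equals $PXP$. In entries,
\begin{equation}\label{eq:Delta}
\Delta_{jc}=X_{jc}-X_{j\bullet}-X_{\bullet c}+X_{\bullet\bullet},
\end{equation}
where a bullet denotes an average over that index. By \eqref{eq:X} and convexity,
\begin{equation}\label{eq:means}
\Avg_j\psi(X_{j\bullet})\le r,\qquad\Avg_c\psi(X_{\bullet c})\le r,\qquad\psi(X_{\bullet\bullet})\le r .
\end{equation}
The error of the Gram matrix is
\begin{equation}\label{eq:B}
B=M^\top M-tP=\Delta+E^\top M .
\end{equation}

\medskip\noindent\emph{Step 3: regular classes.} Fix $\theta\in(0,1]$, put $y=r/\theta$ and $\eta=\epsilon/(\theta\Lambda)$, and suppose $\eta\le1/1250$. Call a class $c$ \emph{regular} if
\begin{equation}\label{eq:regular}
\sigma_c^2+\|\e_c\|^2\le2y\qquad\text{and}\qquad|\Delta_{cc}|\le g(\mu y/p)+3g(y).
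\end{equation}
Each condition fails for fewer than $\theta C$ classes. For the first, this is Markov's inequality applied to \eqref{eq:quad}. For the second, apply Lemma~\ref{lem:tail}(2) to the four terms of \eqref{eq:Delta} with $j=c$, add the bounds, and use Lemma~\ref{lem:tail}(1).

We have $1-\mu=p(1-e^{-t})\le p\min\{1,t\}$ and $y=\eta(1-\mu)t$. Thus both $y$ and $\mu y/p$ are at most $\eta\min\{t,t^2\}$. A regular class therefore has
\[
|\Delta_{cc}|\le4t\,g(\eta)\le6\tau g(\eta),\qquad \|\e_c\|^2\le3\eta\tau .
\]
By the diagonal of \eqref{eq:B}, the ratio $\varrho=\|\m_c\|^2/\tau$ satisfies
\[
|\varrho-1|\le6g(\eta)+\sqrt{3\eta\varrho}\le\frac14+\frac{1+\varrho}{40}.
\]
This forces $2/3\le\varrho\le4/3$. Substituting $\varrho\le4/3$ in the first inequality gives $|\varrho-1|\le11\sqrt\eta$. In summary,
\begin{equation}\label{eq:norms}
\frac{4t}9\le\|\m_c\|^2\le\frac{4t}3,\qquad \bigl|\|\m_c\|^2-\tau\bigr|\le11\sqrt\eta\,\tau .
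\end{equation}
In particular $\|\e_c\|<\|\m_c\|$, so $\bu_c\ne0$. Lemma~\ref{lem:unit} gives $\|\n_c-\hat\m_c\|\le45y/(4t)$, and then
\begin{equation}\label{eq:classbounds}
1-\intra_c\le2\|\n_c-\hat\m_c\|\le\frac{45y}{2t},\qquad
1-\cos_\angle(\bu_c,\m_c)=\frac{\|\hat\bu_c-\hat\m_c\|^2}{2}\le\frac{9y}{t}.
\end{equation}
Let $j\ne c$ be regular. Since $\|\n_j\|,\|\n_c\|\le1$,
\begin{equation}\label{eq:intermean}
|\inter_{j,c}-\cos_\angle(\m_j,\m_c)|\le\frac{45y}{2t}.
\end{equation}
Also $\langle\m_j,\m_c\rangle=B_{jc}-\tau/(C-1)$, so
\begin{equation}\label{eq:cos}
\cos_\angle(\m_j,\m_c)+\frac1{C-1}=\frac{B_{jc}+D_{jc}/(C-1)}{\|\m_j\|\|\m_c\|},\qquad D_{jc}=\|\m_j\|\|\m_c\|-\tau .
\end{equation}
The number $D_{jc}$ lies between $B_{jj}$ and $B_{cc}$.

\medskip\noindent\emph{Step 4: the Gram matrix.} Equations \eqref{eq:X}--\eqref{eq:means} and Lemma~\ref{lem:tail}(2) give $T_\theta(\Delta)\le4g(y)$. Write $T=T_\theta(B)$. By \eqref{eq:quad}, \eqref{eq:B} and Lemma~\ref{lem:gram},
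\[
T\le4g(y)+\sqrt{2y(t/C+T)}\le4g(y)+\sqrt{2yt/C}+y+T/2 .
\]
Hence
\begin{equation}\label{eq:T}
T\le10y+8\sqrt{2y}+2\sqrt{2yt/C}.
\end{equation}
The matrix $(j,c)\mapsto B_{cc}$ has $T_\theta$-norm at most $CT$. Indeed, given admissible weights $\omega_{jc}$, the weights $\Avg_j\omega_{jc}$ placed on the diagonal are admissible for $B$. The same holds for $(j,c)\mapsto B_{jj}$. Therefore
\[
Y_{jc}=|B_{jc}|+\frac{|B_{jj}|+|B_{cc}|}{C-1}
\quad\text{satisfies}\quad
T_\theta(Y)\le\Bigl(1+\frac{2C}{C-1}\Bigr)T\le4T .
\]
If $j\ne c$ are regular and $Y_{jc}\le4T$, then \eqref{eq:norms}, \eqref{eq:intermean} and \eqref{eq:cos} give
\begin{equation}\label{eq:final}
\left|\inter_{j,c}+\frac1{C-1}\right|\le\frac{9T}{t}+\frac{45y}{2t}.
\end{equation}

\medskip\noindent\emph{Step 5: counting exceptions.} Take $\theta=\delta/6$. Then $y=6x$ and $\eta\le6\cdot10^{-4}<1/1250$. Fewer than $2\theta C$ classes are irregular, so \eqref{eq:classbounds} proves \eqref{eq:nc13}. Fewer than $4\theta C(C-1)$ ordered pairs contain an irregular class. Fewer than $\theta C^2\le\frac32\theta C(C-1)$ have $Y_{jc}>4T$. Together these form less than a $\delta$ fraction of the ordered pairs. For all other pairs, \eqref{eq:T} and \eqref{eq:final} give \eqref{eq:nc2}.
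\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}

\begin{proof}
Use Steps 1--3 above with $\theta=1/C$. The values of $y$ and $\eta$ are then those of the theorem. Each condition in \eqref{eq:regular} fails for fewer than one class, so all classes are regular. The NC1 and NC3 bounds follow from \eqref{eq:classbounds}.

Put $R=2\log(1+\sqrt{Cy})$ and $S=3g(y)+2\sqrt{yt}$. By \eqref{eq:X}, every entry has $\psi(X_{jc})\le C^2r=Cy$, so $X_{jc}\le R$ by Lemma~\ref{lem:tail}(3). By \eqref{eq:means} and the same lemma, each of the three averages in \eqref{eq:Delta} has absolute value at most $g(y)$. By \eqref{eq:regular} and \eqref{eq:norms}, $|\langle\e_j,\m_c\rangle|\le2\sqrt{yt}$. Thus
\[
B_{jc}\le R+S .
\]
On the diagonal we use \eqref{eq:regular}, $\mu/p\le C$ and $g(Cy)\le Cg(y)$ to get
\[
|B_{cc}|\le(C+3)g(y)+2\sqrt{yt}\le(C-1)S .
\]
So the numerator in \eqref{eq:cos} is at most $R+2S$. With \eqref{eq:norms} and \eqref{eq:intermean} this gives
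\[
\inter_{j,c}+\frac1{C-1}\le\frac{R}{(1-11\sqrt\eta)\tau}+\frac{9S}{2t}+\frac{45y}{2t}
\le(1+16\sqrt\eta)\frac R\tau+\frac{20\sqrt y}{t}+9\sqrt{\frac yt}+\frac{36y}{t}.
\]
Since $y/t\le\eta\le1/1250$, the last term is at most $2\sqrt{y/t}$. This proves the explicit bound.

For the simplified form, if $t\ge1$ then $\sqrt y/t\le\sqrt{y/t}$. If $t<1$ then $y\le1$, so $\sqrt y\le2\log(1+\sqrt y)\le R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We construct centered families $\bu_c$ and $\bv_{c,i}$ in $\R^C\subseteq\R^d$ and set $\w_c=C^{-1/4}\bu_c$, $\h_{c,i}=C^{1/4}\bv_{c,i}$, $\bb=0$. Realizing the features with equality in \eqref{eq:bn} gives $\Lreg=F$. The gap $\Lreg-\mreg$ is then given by Lemma~\ref{lem:identity}. We will use that, for $\z\in\R^C$,
\begin{equation}\label{eq:klupper}
\KL(\bp_c\,\|\softmax(t\y_c+\z))=\log\sum_jp_{jc}e^{z_j}-\sum_jp_{jc}z_j\le\sum_jp_{jc}\psi(z_j).
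\end{equation}

For each $n\ge2$ fix $\zeta^{(n)}\in\R^n$ made of blocks $(1,-1)$, with one block $(1,-\frac12,-\frac12)$ if $n$ is odd. Its entries sum to zero and have absolute value in $[\frac12,1]$. Each sign occurs in at least a third of them. Let $\bxi=\one/\sqrt C$.

\medskip\noindent\emph{Part 1.} Let $k=\max\{2,\lfloor\delta C\rfloor+1\}$, so that $\delta C<k\le\min\{4\delta C,C-1\}$. Take $U=\sqrt t\,P$, whose columns have squared norm $\tau$ and are orthogonal to $\bxi$. Choose $s>0$ with $s^2=\min\{1,x/(2t)\}$ and put
\[
\bv_{c,i}=\bu_c+s\sqrt\tau\,\zeta^{(N)}_i\bxi\quad(c\le k),\qquad \bv_{c,i}=\bu_c\quad(c>k).
\]
The KL terms vanish, so the gap is at most $\frac{\mu k}{2C}s^2\tau\le2\delta\mu ts^2\le\epsilon$. For $c\le k$, the number $\langle\hat\bv_{c,i},\bxi\rangle$ has the sign of $\zeta^{(N)}_i$ and absolute value at least $s/\sqrt5$. At least $4/9$ of the index pairs $(i,i')$ have opposite signs. Hence
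\[
1-\intra_c=\frac12\Avg_{i,i'}\|\hat\bv_{c,i}-\hat\bv_{c,i'}\|^2\ge\frac12\cdot\frac49\cdot\frac{4s^2}5\ge\frac{s^2}6 .
\]
For NC3, replace $\zeta^{(N)}_i$ by $\zeta^{(k)}_c$. The features remain centered and the same bound on the gap holds. For $c\le k$ we get $\cos_\angle(\bu_c,\m_c)\le(1+s^2/4)^{-1/2}\le1-s^2/10$.

\medskip\noindent\emph{Part 2.} It suffices to attain each of the three terms separately, capped at $1$ and up to a constant factor.

First let $C\ge4$. Choose the least $k\ge2$ with $2k(k-1)>\delta C(C-1)$. The value $\lfloor C/2\rfloor$ makes the left side at least $C(C-1)/5$, so $2k\le C$. We also have $k^2\le4\delta C^2$. For $k=2$ this is the assumption on $\delta$. For $k\ge3$, minimality gives $k^2\le\frac92(k-1)(k-2)\le\frac94\delta C^2$.

Take two disjoint groups of $k$ classes. Define a symmetric matrix $A$ by
\[
A_{jc}=\begin{cases}
1,& j\ne c\text{ lie in the same group},\\
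-(k-1)/k,& j\text{ and }c\text{ lie in different groups},\\
0,&\text{otherwise}.
\end{cases}
\]
Then $A\one=0$. With $n=2k-2$, the nonzero eigenvalues of $A$ are $-1$, with multiplicity $n$, and $n$, with multiplicity one. For $0\le s<1$ put
\[
Q=(I+sA)^{1/2},\qquad M=\sqrt t\,QP,\qquad \bv_{c,i}=\m_c .
\]
The features are centered, and $M^\top M=t(P+sA)$ has all diagonal entries equal to $\tau$. The $2k(k-1)$ ordered pairs within a group therefore satisfy
\begin{equation}\label{eq:excess}
\inter_{c,c'}+\frac1{C-1}=\frac{ts}\tau\ge s .
\end{equation}
We combine these features with two different classifiers.

\emph{Classifier I: $U=M$.} The quadratic term of Lemma~\ref{lem:identity} vanishes. Comparing power series shows that $\psi(z)\le2(e^{z/2}-1)^2$ for $z\ge0$. The matrix $A$ has at most $4k^2$ nonzero entries, all off the diagonal and of absolute value at most $1$. By \eqref{eq:klupper}, the gap is at most
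\[
\frac{4k^2\mu}{C^2}\,\psi(ts)\le32\,\delta\mu\,(e^{ts/2}-1)^2 .
\]
This is at most $\epsilon$ whenever
\begin{equation}\label{eq:choiceI}
s\le\frac2t\log\left(1+\sqrt{x/32}\right),
\end{equation}
which gives the first term.

\emph{Classifier II: $U=\sqrt t\,Q^{-1}P$.} Now $U^\top M=tP$, so the KL terms vanish. The gap equals
\begin{equation}\label{eq:choiceII}
\frac{\mu t}{2C}\|Q-Q^{-1}\|_F^2=\frac{\mu t}{2C}\left(\frac{ns^2}{1-s}+\frac{n^2s^2}{1+ns}\right).
\end{equation}
For $s\le1/2$, each summand in the parentheses is at most $\min\{n^2s^2,ns\}$. Since $n\le4\sqrt\delta\,C$, the gap is at most $\mu t\min\{16\delta Cs^2,4\sqrt\delta\,s\}$. We may therefore take
\[
s=\min\left\{\frac12,\ \frac14\max\left\{\sqrt{\frac x{Ct}},\frac{\sqrt\delta\,x}{t}\right\}\right\},
\]
which gives the other two terms.

For $C=3$ we have $\delta\in[\frac19,\frac16]$. Use the same construction with $A=-\frac12(\y_1-\y_2)(\y_1-\y_2)^\top$ and $s\le1/2$. One of the three pairs satisfies
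\[
\inter_{1,2}+\frac12=\frac{s/4}{2/3-s/2}\ge\frac{3s}8 .
\]
Classifier II has gap $\frac{\mu ts^2}{6(1-s)}\le\mu ts^2/3$, which permits $s\asymp\min\{1,\sqrt{x/t}\}$. This covers the second and third terms, and also the first if $t\ge1$. If $t<1$, then $\mu=3/(e^t+2)>1/2$. By \eqref{eq:klupper}, Classifier I then has gap at most $\psi(ts)\le36\,\delta\mu(e^{ts/2}-1)^2$, and the first term follows as before.

\medskip\noindent\emph{Part 3.} If $\mu\le1/2$, then $x/t\ge8$. The first construction of Part 1 has $s=1$ and gives $\intra_c\le5/6$.

Let $\mu>1/2$ and take $k$ as in Part 1. Let $P'$ be the orthogonal projection onto the zero-sum vectors supported on the last $C-k$ coordinates. Put $U=\sqrt t\,P'$ and $\bv_{c,i}=\bu_c$. A class $c\le k$ has zero logits, and its KL term is
\[
\KL(\bp_c\|\one/C)\le\KL(\bp_c\|\one/C)+\KL(\one/C\|\bp_c)=(1-\mu)\tau<(1-\mu)t .
\]
Up to a common shift, a class $c>k$ has logits $t\y_c+\frac{t}{C-k}\sum_{j\le k}\y_j$. By \eqref{eq:klupper} and convexity of $\psi$, its KL term is at most
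\[
kq\,\psi\Bigl(\frac t{C-k}\Bigr)\le\frac{kq\,\psi(t)}{C-k}\le\frac{kq\,t(e^t-1)}{C-k}=\frac{k(1-\mu)t}{C-k}.
\]
The gap is thus strictly less than $\frac{2k}C(1-\mu)t\le16\delta\Lambda\le\epsilon$. Now replace the zero features of each class $c\le k$ by $s\zeta^{(N)}_i\bxi$, with $s>0$ so small that the gap stays below $\epsilon$. These classes have $\intra_c=(\Avg_i\operatorname{sign}\zeta^{(N)}_i)^2\le1/9$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Here $t\sim\tau\sim(1+a)\log C$, and $1-\mu$ is bounded away from zero.

If $\nu\ge0$, take $\delta=t^{-1/2}$. Then $x\le\sqrt t$ and $\epsilon/(\delta\Lambda)\to0$, so Theorem~\ref{thm:main} applies and all its errors tend to zero. If $\nu<0$, Theorem~\ref{thm:lower}(3) applies with $\delta=1/6$ for large $C$. This proves part 1.

If $\nu\ge1$, Theorem~\ref{thm:worst} applies with $y=C^{1-\nu}\le1$ and $\eta\to0$. If $\nu<1$, Theorem~\ref{thm:lower}(3) applies with $\delta=1/(2C)$ for large $C$. This proves part 2.

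For part 3, first let $\nu\ge1$. We have
\[
2\log(1+\sqrt{Cy})=\max\{2-\nu,0\}\log C+O(1),
\]
so Theorem~\ref{thm:worst} gives the stated upper limit. The matching lower limit follows from \eqref{eq:excess} and \eqref{eq:choiceI} with $\delta=C^{-2}$, $k=2$ and $x=C^{2-\nu}$. Now let $\nu<1$ and fix $s\in(0,1)$. With $k=2$, the gap \eqref{eq:choiceII} is $O(\mu t/C)$, which is below $\epsilon$ for large $C$. By \eqref{eq:excess} the lower limit is at least $s$. Letting $s\to1$ completes the proof.
\end{proof}

\end{document}
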